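# Unequal Covariances Square the Sparsity: Limits of Precision-Adjusted Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers two $p$-dimensional Gaussian populations with different precision matrices, each having at most $s$ nonzero entries per row and eigenvalues bounded away from zero and infinity. In order to extend their two-sample test to this setting, Cai, Liu and Xia asked how to estimate the inverse of a weighted sum of the two covariance matrices. We show that the difficulty is governed by $s^2$. Suppose the sample sizes are of order $n\ge s^2\log p$, and $p$ lies between $s^{4+\varepsilon}$ and a fixed power of $s$. Then the minimax rate for a diagonal entry is $n^{-1/2}+s^2\log p/n$, compared with $n^{-1/2}+s\log p/n$ for a single precision matrix. Optimal rates for a column and for the matrix 1-norm are also obtained.

The same barrier applies to testing. Let $p\ge n^{1+\varepsilon}$ grow polynomially and let the eigenvalue bound be a sufficiently large constant. A mean shift in one arbitrary coordinate can be detected at the oracle threshold if $s^2\log p=o(n)$, but no test does this uniformly if $s^2\log p\ge Cn$. With equal covariances, or a randomly located shift, $s\log p=o(n)$ suffices.

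**Keywords:** Behrens–Fisher problem, high dimensional test, minimax lower bound, oracle power, precision matrix, sparsity.

## 1 Introduction

Dependence among variables can make a sparse difference between two mean vectors easier to detect. Hall and Jin (2010) exploited this by multiplying the data by the precision matrix. For two populations with a common covariance matrix, Cai, Liu and Xia (2014) built a maximum-type test on the same transformation. They showed that a sufficiently sparse precision matrix can be estimated without asymptotic loss of power.

When the covariance matrices differ, the appropriate transformation is the inverse of their weighted sum. After the weights are absorbed, it is
$$\Theta=(\Omega_1^{-1}+\Omega_2^{-1})^{-1},$$
where $\Omega_1,\Omega_2$ are the two precision matrices. Sparse or bandable *covariance* matrices keep their structure under addition. These cases are discussed in Section 6 of Cai, Liu and Xia (2014); see also Chen, Li and Zhong (2019). Sparse *precision* matrices generally give a dense $\Theta$, and its estimation is raised as a problem in that same section.

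The theory for a single $s$-sparse precision matrix is well developed. Cai, Liu and Zhou (2016) found the optimal rates under matrix norms. Ren, Sun, Zhang and Zhou (2015) found the optimal entrywise rate $n^{-1/2}+s\log p/n$. Although consistency in the spectral norm requires about $s^2\log p$ observations, entries and columns require only about $s\log p$. Each coordinate of a maximum-type test uses just one column, so one might expect the smaller sample size to suffice for $\Theta$ as well.

The goal of this paper is to show that it does not, and to find the correct rates. The table summarizes the results, with the estimation rates displayed for $s^2\log p\le n$.

| | Attainable with equal covariances | Optimal with unequal covariances |
|---|---|---|
| Error in a diagonal entry | $n^{-1/2}+s\log p/n$ | $n^{-1/2}+s^2\log p/n$ |
| Squared $\ell_2$ error in a column | $s\log p/n$ | $s^2\log p/n$ |
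| Error in the matrix 1-norm | $s\sqrt{\log p/n}$ | $s\sqrt{p\log p/n}$ |
| Sample size threshold for oracle power against a shift in one coordinate | $s\log p$ | $s^2\log p$ |

Optimality in the first three rows is proved for $p$ polynomial in $s$, with $p\ge s^{4+\varepsilon}$ in the first row and $p\ge s^{2+\varepsilon}$ in the next two. In the last row it is proved for $p\ge n^{1+\varepsilon}$ polynomial in $n$ and a sufficiently large eigenvalue bound.

The lower bounds start from a bipartite graph with many weak edges, of the kind used for the spectral norm by Cai and Zhou (2012) and Cai, Liu and Zhou (2016). We add three ingredients.

1. A sparse tree collects one side of the graph into a single variable, its root.
2. A change of signs between the populations cancels all correlations of the root except those with the other side of the graph.
3. A prior that cancels the determinant in the Gaussian likelihood makes the posterior almost a product measure.

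The first two move the difficulty of the whole matrix into one column of $\Theta$. The third gives enough control of the posterior to treat a single entry and a detection threshold. Spread-out linear functionals are also known to be hard to estimate in sparse regression (Cai and Guo, 2017; Xie and Huang, 2026). Here such a functional is hidden inside one coordinate of a sparse model.

Section 2 introduces the procedures, and Section 3 states the upper and lower bounds. Section 4 discusses their scope. The proofs are in Section 5.

## 2 Methodology

We first fix notation. Vector norms are written $|\cdot|_q$, and $e_1,\dots,e_p$ is the standard basis. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{L_1}$ and $|\cdot|_\infty$ denote the spectral norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. A symmetric matrix is $s$-sparse if no row has more than $s$ nonzero entries. Limits are taken as $n,p\to\infty$. The constants $c,C$ depend only on fixed parameters.

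We observe independent samples
$$X_1,\dots,X_{n_1}\overset{iid}{\sim}\mathcal N(\mu_1,\Sigma_1),\qquad Y_1,\dots,Y_{n_2}\overset{iid}{\sim}\mathcal N\big(\mu_2,\tfrac{n_2}{n_1}\Sigma_2\big),$$
where $n:=n_1\asymp n_2$. The factor $n_2/n_1$ is only a normalization. With $\delta=\mu_1-\mu_2$, it gives
$$Z:=\sqrt n(\bar X-\bar Y)\sim\mathcal N(\sqrt n\,\delta,V),\qquad V=(v_{ij})=\Sigma_1+\Sigma_2 .$$
Write $\Theta=(\theta_{ij})=V^{-1}$ and $\theta_i=\Theta e_i$. For a fixed $\kappa>1$, let $\mathcal G(s,\kappa)$ be the class of pairs $(\Sigma_1,\Sigma_2)$ for which each $\Omega_a=\Sigma_a^{-1}$ is $s$-sparse with eigenvalues in $[1/\kappa,\kappa]$.

### 2.1 Oracle Procedures

Fix $\alpha\in(0,1)$ and set
$$x_p=2\log p-\log\log p-\log\pi-2\log\log(1-\alpha)^{-1}.$$
If $\Theta$ is known, the test of Cai, Liu and Xia rejects $H_0:\delta=0$ when $\max_i(\theta_i^TZ)^2/\theta_{ii}\ge x_p$. Its power against $\delta=te_i$ tends to one if, for a fixed $\varepsilon>0$,
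$$nt^2\theta_{ii}\ge(2+\varepsilon)\log p. \tag{1}$$
For the marginal test, based on $\max_iZ_i^2/v_{ii}$, the corresponding condition is $nt^2/v_{ii}\ge(2+\varepsilon)\log p$. The gain from dependence is thus $v_{ii}\theta_{ii}\ge1$.

We say that a test has *oracle power* on a class of covariance pairs if its size is at most $\alpha+o(1)$ and, for every $\varepsilon>0$, its power tends to one under (1). Both requirements are uniform over the class and over $\mu_2$, $i$ and $t$.

### 2.2 Data-Driven Procedure

Orthogonal contrasts within sample $a$ give, after rescaling, $n_a-1$ independent $\mathcal N(0,\Sigma_a)$ residual vectors, which are independent of the sample means. Split them into two halves with second moment matrices $S_a$ and $S_a'$, and put $S'=S_1'+S_2'$.

Let $\lambda_n=C_1\sqrt{\log p/n}$ for a sufficiently large constant $C_1$. Compute the CLIME columns of Cai, Liu and Luo (2011),
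$$\tilde\omega_{a,j}\in\arg\min\{|w|_1:\ |S_aw-e_j|_\infty\le\lambda_n\},$$
taking $\tilde\omega_{a,j}=0$ if the program is infeasible. We symmetrize by projection, as in Yuan (2010). Among symmetric $\Omega$ with eigenvalues in $[1/\kappa,\kappa]$, let $\widehat\Omega_a$ minimize the convex function
$$\max_j\max\big\{\lambda_n^{-1}|\Omega e_j-\tilde\omega_{a,j}|_1,\ \lambda_n^{-2}|\Omega e_j-\tilde\omega_{a,j}|_2^2\big\}. \tag{2}$$
Define
$$\widehat\Theta=(\widehat\Omega_1^{-1}+\widehat\Omega_2^{-1})^{-1},\qquad \check\theta_{ij}=2\hat\theta_{ij}-\hat\theta_i^TS'\hat\theta_j .$$
The second formula is a one-step correction of the type used by Janková and van de Geer (2015). The test is
$$\Phi_\alpha(\widehat\Theta)=I\Big\{\max_i\frac{(\hat\theta_i^TZ)^2}{\hat\theta_i^TS'\hat\theta_i}\ge x_p\Big\}.$$
These procedures use $\kappa$ but not $s$.

## 3 Theoretical Analysis

### 3.1 Optimal Rates for Estimating $\Theta$

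Let $r_n=\min\{1,\ s\sqrt{\log p/n}\}$. The upper bounds follow from standard arguments.

**Theorem 1.** *Uniformly over $\mathcal G(s,\kappa)$,*
$$\|\widehat\Theta-\Theta\|_2=O_{\mathsf P}(r_n),\qquad \|\widehat\Theta-\Theta\|_{L_1}=O_{\mathsf P}(\sqrt p\,r_n),\qquad p^{-1}\|\widehat\Theta-\Theta\|_F^2=O_{\mathsf P}(s\log p/n),$$
*and for each pair $(i,j)$, $\ \check\theta_{ij}-\theta_{ij}=O_{\mathsf P}(n^{-1/2}+r_n^2)$.*

The entrywise bound comes from bounding the error in a column by the spectral norm error. For a single precision matrix this step would lose a factor of $s$. Our first main result shows that for $\Theta$ it loses nothing.

**Theorem 2.** *Fix $\kappa>1$ and $2<\nu\le\bar\nu$, and suppose that $s^\nu\le p\le s^{\bar\nu}$. There is a constant $c>0$ for which the following hold, with infima over all estimators.*

*(i).*
$$\inf_{\hat\theta}\sup_{\mathcal G(s,\kappa)}\mathsf P\big(|\hat\theta-\theta_1|_1\ge c\sqrt p\,r_n\big)\to1 .$$
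*Consequently the same holds for the event $|\hat\theta-\theta_1|_2\ge cr_n$.*

*(ii). If $\nu>4$, then*
$$\liminf\ \inf_{\hat\theta}\sup_{\mathcal G(s,\kappa)}\mathsf P\big(|\hat\theta-\theta_{11}|\ge c(n^{-1/2}+r_n^2)\big)\ge\tfrac14 .$$

*(iii). For every $\varepsilon>0$ there is a constant $M$ such that (i) and (ii) hold on the subclass where $\|\Omega_1\|_{L_1},\|\Omega_2\|_{L_1}\le M$, with $r_n$ replaced by $p^{-\varepsilon}r_n$ and $c$ allowed to depend on $\varepsilon$.*

Under the conditions of part (ii), a diagonal entry of $\Theta$ can be estimated at rate $n^{-1/2}$ if and only if $s=O(n^{1/4}/\sqrt{\log p})$. For one population the condition is $s=O(\sqrt n/\log p)$ (Ren et al., 2015).

The plug-in theory of Cai, Liu and Xia (2014) assumes a matrix 1-norm error of order $o_{\mathsf P}(1/\log p)$. In the setting of Theorem 2, no estimator of $\Theta$ meets this requirement uniformly once $p\ge n$. The test therefore needs a different analysis.

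### 3.2 Asymptotic Power and Optimality of $\Phi_\alpha(\widehat\Theta)$

**Theorem 3.** *Suppose that $\log p=o(n^{1/3})$. Then $\Phi_\alpha(\widehat\Theta)$ has size at most $\alpha+o(1)$, uniformly over all positive definite $\Sigma_1,\Sigma_2$.*

*(i). If $s^2\log p=o(n)$, it has oracle power on $\mathcal G(s,\kappa)$.*

*(ii). If $s\log p=o(n)$, its power under (1), averaged over $i\in\{1,\dots,p\}$, tends to one uniformly over $\mathcal G(s,\kappa)$.*

*(iii). If $s\log p=o(n)$, then $\Phi_\alpha(\widehat\Omega_1)$ has oracle power on the part of $\mathcal G(s,\kappa)$ where the two populations have the same covariance matrix.*

Our second main result shows that the stronger condition in part (i) comes from the problem itself. Beyond it, an arbitrarily large gain can be out of reach for every test.

**Theorem 4.** *Fix $g>1$, $\varepsilon\in(0,1)$ and $1<\nu'<\nu$ with $\nu'\le3/2$. Suppose that $p\ge n^\nu$ and $\log p\le n^{1/5}$, and put $K=\lfloor p/n^{\nu'}\rfloor$. There are constants $\kappa$ and $C_*$ with the following property. If $s^2\log n\ge C_*n$, then for all large $n$ there exist a family $\mathcal F\subset\mathcal G(s,\kappa)$, a set $\mathcal R$ of $K$ coordinates and a number $t$ such that:*

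*(i). For every pair in $\mathcal F$ and every $i\in\mathcal R$,*
$$v_{ii}\theta_{ii}\ge g\qquad\text{and}\qquad nt^2/v_{ii}\ge2(1-\varepsilon)\log K .$$

*(ii). Every test $\Phi$, possibly randomized, whose size over $\mathcal F$ and all common means is at most $\alpha+o(1)$ satisfies*
$$\inf_{\mathcal F,\ \mu_2,\ i\in\mathcal R}\mathsf P_{\delta=te_i}(\Phi=1)\le\alpha+o(1).$$

If $\log p/\log n\to\infty$, then $\log K\sim\log p$. In that case no test improves the marginal threshold on $\mathcal F$ by more than the factor $1-\varepsilon$, while the oracle divides it by at least $g$. This happens even for values of $s$ at which every column of $\Omega_1$ and $\Omega_2$ can be estimated consistently in $\ell_2$.

**Corollary 1.** *Suppose that $n^\nu\le p\le n^{\bar\nu}$ with $1<\nu\le\bar\nu$, and let $\kappa$ be a sufficiently large constant. Oracle power on $\mathcal G(s,\kappa)$ is attainable if $s^2\log p=o(n)$. It is unattainable if $s^2\log p\ge Cn$ for a sufficiently large constant $C$.*

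The first claim is Theorem 3(i). For the second, note that $\log K\ge(1-\nu'/\nu-o(1))\log p$. The alternatives in Theorem 4 therefore satisfy (1) once $g$ is large enough.

## 4 Discussions

Cai, Liu and Xia (2014) analyze randomly located signals and suggest permuting the coordinates to cover fixed locations. Theorems 3(ii) and 4 show that no such reduction is possible for unequal covariances. In the setting of Corollary 1, if $\sqrt{n/\log p}\ll s\ll n/\log p$, the oracle threshold is attainable for a random location but not for all locations. A permutation does not help because it moves the covariance matrices together with the signal.

Several questions remain open. When $\log p/\log n\to\infty$, the sufficient condition $s^2\log p=o(n)$ and the impossibility condition $s^2\log n\ge C_*n$ leave a gap. Corollary 1 does not cover $\kappa$ close to one, and the entrywise lower bound does not cover $p\le s^4$. The upper bounds use Gaussianity, in particular the independence of means and residuals.

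## 5 Proof of Main Results

### 5.1 Technical Lemmas

**Lemma 1.** *If $s\log p\le cn$ for a small constant $c$, then with probability tending to one, uniformly over $\mathcal G(s,\kappa)$, the matrices $\Delta_a=\widehat\Omega_a-\Omega_a$ satisfy*
$$\|\Delta_a\|_{L_1}\le Cs\lambda_n,\qquad\max_j|\Delta_ae_j|_2^2\le Cs\lambda_n^2 .$$

*Proof.* Each entry of $S_a\Omega_a-I$ is an average of independent centered products of normal variables with variances at most $\kappa$. By Bernstein's inequality, all columns of $\Omega_a$ are feasible with probability tending to one. Then $x=\tilde\omega_{a,j}-\Omega_ae_j$ satisfies $|S_ax|_\infty\le2\lambda_n$. Since $|\tilde\omega_{a,j}|_1\le|\Omega_ae_j|_1$, it also satisfies $|x|_1\le2\sqrt s|x|_2$.

We use Theorem 1 of Raskutti, Wainwright and Yu (2010). It states that the second moment matrix $S$ of $k$ independent $\mathcal N(0,\Sigma)$ vectors obeys
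$$(x^TSx)^{1/2}\ge\tfrac14(x^T\Sigma x)^{1/2}-9\big(\max_j\Sigma_{jj}\log p/k\big)^{1/2}|x|_1\quad\text{for all }x,$$
with probability at least $1-Ce^{-ck}$. Hence $|x|_2^2\le Cx^TS_ax\le C\lambda_n\sqrt s|x|_2$. So (2) is at most $Cs$ at $\Omega_a$, and therefore also at $\widehat\Omega_a$. The triangle inequality finishes the proof. □

**The covariance matrices.** Let $b\ge2$ and $L\ge1$ be integers, $m=b^L$, and $0<\gamma\le1/2$. For an $m\times m$ matrix $B$ with $\|B\|_2<1$, let $(U,W)\in\mathbb R^{2m}$ be centered normal with precision matrix $I-\mathcal B$, where
$$\mathcal B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Build a tree on $U$ by
$$T_0=U,\qquad T_l=\gamma P_lT_{l-1}+\zeta_l\in\mathbb R^{b^{L-l}},\quad1\le l\le L .$$
Here $P_l$ sums consecutive blocks of $b$ coordinates and divides by $\sqrt b$. The $\zeta_l$ are standard normal vectors, independent of each other and of $(U,W)$. The root $R=T_L$ equals $\phi\,\psi^TU$ plus independent noise of variance $\varsigma$, where
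$$\phi=\gamma^L,\qquad\psi=m^{-1/2}(1,\dots,1)^T,\qquad\varsigma=\sum_{l=0}^{L-1}\gamma^{2l}\in[1,4/3].$$

Let $\Sigma(B)$ be the covariance matrix of $G=(U,W,T_1,\dots,T_L)$, which has at most $3m$ coordinates. Its inverse $\Omega(B)$ has quadratic form
$$|U|_2^2+|W|_2^2-2U^TBW+\sum_{l=1}^L|T_l-\gamma P_lT_{l-1}|_2^2 .$$
Suppose that each row and column of $B$ has at most $2d$ nonzero entries and absolute sum at most one. Reading off the coefficients gives
$$\Omega(B)\text{ is }(2d+2b+1)\text{-sparse},\qquad\|\Omega(B)\|_{L_1}\le4+\sqrt b. \tag{3}$$
The map $G\mapsto(U,W,\zeta_1,\dots,\zeta_L)$ differs from the identity by an operator of norm $\gamma$. Therefore
$$(1-\gamma)^2(1-\|B\|_2)I\preceq\Omega(B)\preceq(1+\gamma)^2(1+\|B\|_2)I. \tag{4}$$
Let $J$ be the diagonal matrix that changes the sign of $R$ only. Conjugation by $J$ preserves (3) and (4).

**Lemma 2.** *Let $\Sigma_1=\Sigma(B_1)$ and $\Sigma_2=J\Sigma(B_2)J$.*

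*(i). If $B_1=B$ and $B_2=-B$, then $V$ is block diagonal with respect to $(R,W)$ and the remaining coordinates. Each block is twice the corresponding block of $\Sigma(B)$, and*
$$v_{RR}=2\{\phi^2\psi^T(I-BB^T)^{-1}\psi+\varsigma\},\qquad\theta_{RR}=\frac1{2(\phi^2+\varsigma)},\qquad\Theta_{WR}=-\phi\,\theta_{RR}B^T\psi .$$

*(ii). If $\|B_1\|_2,\|B_2\|_2\le\varrho\le1/2$, then, with an absolute implied constant,*
$$1/\theta_{RR}=2(\phi^2+\varsigma)+\tfrac12\phi^2|(B_1+B_2)^T\psi|_2^2+O(\phi^2\varrho^3).$$

*Proof.* (i). Replacing $B$ by $-B$ changes the sign of $W$. So $\Sigma_2$ is $\Sigma_1$ with the signs of $(R,W)$ changed, and the off-diagonal blocks cancel in the sum. We have $\mathsf{Cov}(U)=(I-BB^T)^{-1}$ and $U\mid W\sim\mathcal N(BW,I)$. Hence $R\mid W\sim\mathcal N(\phi\psi^TBW,\phi^2+\varsigma)$, which gives the formulas.

(ii). Put $\Gamma_a=(I-B_aB_a^T)^{-1}=I+B_aB_a^T+O(\varrho^4)$. Then
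$$v_{RR}=2(\phi^2+\varsigma)+\phi^2\big(|B_1^T\psi|_2^2+|B_2^T\psi|_2^2\big)+O(\phi^2\varrho^4).$$
For $0\le l<L$, the contributions of the noise vectors cancel and
$$V_{T_lR}=\phi\gamma^lP_l\cdots P_1(\Gamma_1-\Gamma_2)\psi .$$
These vectors have total Euclidean norm $O(\phi\varrho^2)$. Moreover,
$$V_{WR}=\phi(B_1^T\Gamma_1-B_2^T\Gamma_2)\psi=\phi(B_1-B_2)^T\psi+O(\phi\varrho^3).$$
By (4), $(V_{-R,-R})^{-1}$ is within $O(\varrho)$ in spectral norm of its value at $B_1=B_2=0$. That value is bounded, and its $W$ block is $I/2$. Thus
$$V_{R,-R}(V_{-R,-R})^{-1}V_{-R,R}=\tfrac12\phi^2|(B_1-B_2)^T\psi|_2^2+O(\phi^2\varrho^3).$$
Subtract this from $v_{RR}$ and apply the parallelogram identity. □

**The prior.** Take integers $d\le m$ and $N$, and a number $\rho\in(0,1)$. Put
$$\tau=1/\log d,\qquad h=N\rho^2/d^2,\qquad q=(d/m)e^{-h/2}.$$
Let $\mathcal A$ be the set of $m\times m$ zero-one matrices whose row and column sums all lie in $[(1-\tau)d,(1+\tau)d]$. It contains a circulant matrix, so it is nonempty. For $A\in\mathcal A$ and $\sigma\in\{-1,1\}^m$, set
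$$B=(\rho/d)\,A\,\mathrm{diag}(\sigma).$$
If $d_j$ denotes the $j$th column sum of $A$, then
$$\|B\|_2\le\|\mathcal B\|_{L_1}\le(1+\tau)\rho,\qquad(B^T\psi)_j=\frac{\rho\,\sigma_j}{\sqrt m}\cdot\frac{d_j}d. \tag{5}$$
Writing $|A|$ for the number of ones in $A$, define
$$\Pi(\sigma,A)\propto I\{A\in\mathcal A\}\,q^{|A|}\det(I-BB^T)^{-N/2}. \tag{6}$$
The determinant does not depend on $\sigma$. So $\sigma$ is uniform and independent of $A$.

Let $x$ consist of $N$ independent copies of $(U,W)$ given $B$, and let $\bar P$ be its marginal law. Let $u_k,w_j\in\mathbb R^N$ be the observed values of $U_k$ and $W_j$, and put $\xi_{kj}=(\rho/d)u_k^Tw_j$. The determinant in (6) cancels the one in the likelihood. The posterior is therefore exactly $\widetilde\Pi_x(\,\cdot\mid A\in\mathcal A)$, where
$$\widetilde\Pi_x(\sigma,A)\propto\prod_{k,j}\big(qe^{\sigma_j\xi_{kj}}\big)^{A_{kj}}$$
is defined on *all* sign vectors and zero-one matrices.

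Under $\widetilde\Pi_x$ the pairs $(\sigma_j,Ae_j)$ are independent. Given $\sigma_j$, the entries $A_{kj}$ are independent Bernoulli variables with odds $qe^{\sigma_j\xi_{kj}}$. Let $\beta_j(x)$ be the mean of $\sigma_j$ under $\widetilde\Pi_x$. The next lemma shows that the conditioning is negligible and that the signs remain nearly unbiased.

**Lemma 3.** *Fix $\rho_0<1$, $2<\nu_1\le\nu_2$ and $0<2\eta<1/2-1/\nu_1$. There is $c_0=c_0(\rho_0,\eta)>0$ with the following property. Suppose that*
$$d\to\infty,\qquad d^{\nu_1}\le m\le d^{\nu_2},\qquad N\ge d,\qquad\rho\le\rho_0,\qquad h\le c_0\log m .$$
*Then there is an event $\mathcal E$, invariant under each map $w_j\mapsto-w_j$, such that $\bar P(\mathcal E)\to1$ and, for large $d$ and all $x\in\mathcal E$,*
$$\max_j|\beta_j(x)|\le\beta:=d\,m^{-1/2+2\eta},\qquad\widetilde\Pi_x(A\notin\mathcal A)\le e^{-\sqrt d}.$$

*Proof.* Note that $\beta\le m^{-c}=o(\tau)$. Let $\mathcal E$ be the event that, for all $k$ and $j$,
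$$|\xi_{kj}|\le\eta\log m,\qquad\Big|q\sum_{k'}\sinh\xi_{k'j}\Big|\le\frac\beta2,$$
$$\Big|q\sum_{k'}\cosh\xi_{k'j}-d\Big|\le\frac{d\tau}4,\qquad\Big|q\sum_{j'}\cosh\xi_{kj'}-d\Big|\le\frac{d\tau}4 .$$
It has the stated invariance.

*Step 1: the probability of $\mathcal E$.* Fix any $B$ in the support of the prior. All bounds below are uniform in $B$, and the constants $C$ depend only on $\rho_0$. By (5) and the Neumann series, $\Gamma=(I-\mathcal B)^{-1}$ satisfies
$$\|\Gamma\|_2\le C,\qquad|\Gamma-I|_\infty\le C\rho/d,\qquad\|\Gamma-I\|_{L_1}\le C\rho. \tag{7}$$
Fix $j$. Since $N\ge d$, we have $\big||w_j|_2^2/N-1\big|\le d^{-1/3}$ outside an event of probability at most $2e^{-cd^{1/3}}$. Condition on such a $w_j$. The vector $(\xi_{kj})_k$ is then normal, with mean and covariance
$$\mu=(\rho/d)|w_j|_2^2\,\Gamma_{UW_j}/\Gamma_{W_jW_j},\qquad\Lambda=(\rho/d)^2|w_j|_2^2\,\mathsf{Cov}(U\mid W_j).$$
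By (7),
$$|\mu|_\infty\le Ch,\qquad|\mu|_1\le Cdh,\qquad\|\Lambda\|_2\le Ch,\qquad\Lambda_{kk}=h\{1+O(d^{-1/3})\}.$$
For small enough $c_0$, it follows that $|\mu|_\infty\le\frac\eta2\log m$ and, conditionally on $w_j$,
$$\mathsf P(|\xi_{kj}|>\eta\log m)\le m^{-10},\qquad\mathsf Ee^{2|\xi_{kj}|}\le m. \tag{8}$$

Let $f$ be $\sinh$ or $\cosh$, and let $\bar f$ be $f$ with its argument clipped to $[-\eta\log m,\eta\log m]$. The map $z\mapsto\sum_k\bar f(z_k)$ is $m^{1/2+\eta}$-Lipschitz. By Gaussian concentration, for small $c_0$, the sum $\sum_k\bar f(\xi_{kj})$ is within $m^{1/2+\eta}\log m$ of its conditional mean with probability at least $1-m^{-10}$.

By (8) and the Cauchy–Schwarz inequality, clipping changes that mean by at most one. Also,
$$\mathsf Ef(\xi_{kj})=e^{\Lambda_{kk}/2}f(\mu_k),\qquad qe^{\Lambda_{kk}/2}=\frac dm\{1+O(d^{-1/3}\log m)\},$$
and
$$\sum_k|f(\mu_k)-f(0)|\le m^\eta|\mu|_1\le Cm^{1/2+\eta}\log m,$$
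where the last step uses $d\le\sqrt m$. Hence, with conditional probability at least $1-2m^{-9}$, no clipping occurs and
$$q\sum_kf(\xi_{kj})=d\,f(0)\{1+O(d^{-1/3}\log m)\}+O(d\,m^{-1/2+\eta}\log m).$$
The last term is $o(\beta)$, and $d^{-1/3}\log m=o(\tau)$. Sums over $j$ are treated in the same way by conditioning on $u_k$. A union bound over rows and columns gives $\bar P(\mathcal E)\to1$.

*Step 2: the posterior on $\mathcal E$.* The sum of $q^2e^{2|\xi_{kj}|}$ along any row or column is at most $d^2m^{-1+2\eta}\le\beta^2$. Half the log odds of $\sigma_j$ under $\widetilde\Pi_x$ is thus
$$\frac12\sum_k\log\frac{1+qe^{\xi_{kj}}}{1+qe^{-\xi_{kj}}}=q\sum_k\sinh\xi_{kj}+O(\beta^2).$$
Since $\beta_j$ is the hyperbolic tangent of this number, $|\beta_j|\le\beta$.

Given $\sigma_j$, the $j$th column sum of $A$ is a sum of independent Bernoulli variables with mean $q\sum_ke^{\sigma_j\xi_{kj}}+O(\beta^2)$. Because the columns are independent, the $k$th row sum is also such a sum, with mean
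$$q\sum_j(\cosh\xi_{kj}+\beta_j\sinh\xi_{kj})+O(\beta^2).$$
As $|\sinh|\le\cosh$ and $\beta=o(\tau)$, both means are within $d\tau/2$ of $d$. Chernoff's inequality gives
$$\widetilde\Pi_x(A\notin\mathcal A)\le4me^{-cd\tau^2}\le e^{-\sqrt d}.\qquad\square$$

### 5.2 Proof of Theorem 1

The eigenvalues of $\widehat\Theta$ and $\Theta$ always lie in $[1/(2\kappa),\kappa/2]$. The matrix bounds are therefore trivial if $s\log p>cn$. Otherwise, combine this boundedness with Lemma 1 and the identity
$$\widehat\Theta-\Theta=\widehat\Theta\Big(\sum_{a=1}^2\widehat\Omega_a^{-1}\Delta_a\Sigma_a\Big)\Theta .$$
The inequalities $\|\Delta_a\|_2\le\|\Delta_a\|_{L_1}$ and $\|\cdot\|_{L_1}\le\sqrt p\,\|\cdot\|_2$ then give the three matrix bounds.

For the entries, direct expansion gives
$$\check\theta_{ij}-\theta_{ij}=-\hat\theta_i^T(S'-V)\hat\theta_j-(\hat\theta_i-\theta_i)^TV(\hat\theta_j-\theta_j).$$
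Given $\widehat\Theta$, the first term has mean zero and variance $O(1/n)$. The second is $O_{\mathsf P}(r_n^2)$. □

### 5.3 Proof of Theorem 2

We may take the means to be zero and supply additional observations, since this can only help the estimator. Set
$$d=\lfloor s/4\rfloor,\qquad L=\lfloor\bar\nu\rfloor+1,\qquad b=\lfloor(p/3)^{1/L}\rfloor,\qquad N=\max(n_1+n_2,d).$$
Then $m\asymp p$ and $b=o(s)$. Choose $\gamma$ and $\rho_0\le1/4$ so small that the bounds in (4) lie in $[1/\kappa,\kappa]$ whenever $\|B\|_2\le2\rho_0$.

Take $\nu_1\in(2,\nu)$, $\nu_2=\bar\nu+1$ and $\eta$ as in Lemma 3. For part (ii), take $\nu_1>4$ and $8\eta<1-4/\nu_1$, so that $m\beta^4\to0$. Finally put
$$\rho=\min\big\{\rho_0,\ d\sqrt{c_0\log m/N}\big\}\asymp r_n .$$
Lemma 3 applies, and $\phi=\gamma^L$ is a positive constant. Label the root as coordinate 1 and add independent standard normal coordinates to reach dimension $p$. By (3)–(5), all the pairs used below belong to $\mathcal G(s,\kappa)$. Given $U$, the tree can be simulated without knowing $B$, so it carries no further information.

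**(i).** Draw $B$ from (6) and use the pair in Lemma 2(i). Both samples can be generated from $x$ by simulating trees, changing signs and rescaling.

By Lemma 2(i) and (5), $\Theta_{W_jR}$ has sign $-\sigma_j$ and magnitude at least $c\phi\rho/\sqrt m$. Fix $x\in\mathcal E$ and any value of the estimator. Under $\widetilde\Pi_x$, the events that it fails to have the correct sign at $W_j$ are independent, and each has probability at least $(1-\beta)/2$. By Hoeffding's inequality and Lemma 3, at least $m/3$ of them occur with posterior probability $1-o(1)$. The $\ell_1$ error is then at least $c\phi\rho\sqrt m$. Averaging over $x$ proves (i).

**(ii).** Draw $\sigma$ uniformly, and draw $A_1,A_2$ independently from the marginal law of $A$ in (6). Use the pair in Lemma 2 with
$$B_1=(\rho/d)A_1\,\mathrm{diag}(\sigma),\qquad B_2=\pm(\rho/d)A_2\,\mathrm{diag}(\sigma).$$
The two choices of sign define two priors. By (5), $|(B_1+B_2)^T\psi|_2^2$ equals $(4+o(1))\rho^2$ under the first and $o(\rho^2)$ under the second. If $\rho_0$ was chosen small enough, Lemma 2(ii) shows that the two ranges of $\theta_{RR}$ are separated by at least $c\phi^2\rho^2$.

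It remains to show that the priors cannot be distinguished. Let $P_\sigma$ be the law of $x$ given $\sigma$. With $N$ observations from each population, the two laws of the data are
$$Q_\pm=\mathsf E_\sigma(P_\sigma\otimes P_{\pm\sigma}).$$
Redefine $\beta_j(x)=0$ off $\mathcal E$, and put
$$\widetilde P_\sigma(dx)=\prod_j\{1+\sigma_j\beta_j(x)\}\,\bar P(dx).$$
Changing the sign of $w_j$ preserves $\bar P$, reverses $\beta_j$ and fixes the other $\beta_{j'}$. So each $\widetilde P_\sigma$ is a probability measure. Comparing the two joint laws of $(\sigma,x)$ by Lemma 3 gives
$$\mathsf E_\sigma\mathrm{TV}(P_\sigma,\widetilde P_\sigma)\le\bar P(\mathcal E^c)+e^{-\sqrt d}\to0 .$$
Thus $Q_\pm$ is within $o(1)$ in total variation of $\mathsf E_\sigma(\widetilde P_\sigma\otimes\widetilde P_{\pm\sigma})$. The density of the latter with respect to $\bar P\otimes\bar P$ is
$$\prod_j\{1\pm\beta_j(x)\beta_j(y)\}.$$
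By the same sign symmetry, its second moment is
$$\mathsf E\prod_j\{1+\beta_j(x)^2\beta_j(y)^2\}\le e^{m\beta^4}\to1 .$$
Hence $\mathrm{TV}(Q_+,Q_-)\to0$. Under one of the two priors, any estimator therefore errs by at least $c\phi^2\rho^2$ with probability at least $1/2-o(1)$.

For the term $n^{-1/2}$, take $\Sigma_2=I$ and compare $\Sigma_1=I$ with $\Sigma_1=I+cn^{-1/2}e_1e_1^T$. The Kullback–Leibler divergence is $O(c^2)$, while $\theta_{11}$ changes by an amount of order $n^{-1/2}$. Taking the larger of the two lower bounds proves (ii).

**(iii).** Repeat the argument with a fixed $b$ satisfying $\log(1/\gamma)/\log b\le\varepsilon$, and with $L=\lfloor\log_b(p/3)\rfloor$. Again $m\asymp p$, and now $\phi\ge p^{-\varepsilon}$. By (3) we may take $M=4+\sqrt b$. The bounds $c\phi\rho\sqrt m$ and $c\phi^2\rho^2$ give the claim. □

### 5.4 Proof of Theorem 3

Condition on $\widehat\Theta$. Each ratio $\hat\theta_i^TS_a'\hat\theta_i/\hat\theta_i^T\Sigma_a\hat\theta_i$ is a chi-squared variable divided by its degrees of freedom. Therefore
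$$\max_i\Big|\frac{\hat\theta_i^TS'\hat\theta_i}{\hat\theta_i^TV\hat\theta_i}-1\Big|=O_{\mathsf P}\big(\sqrt{\log p/n}\big)=o_{\mathsf P}(1/\log p).$$
Under $H_0$, the variables $Z_i^*=\hat\theta_i^TZ/(\hat\theta_i^TV\hat\theta_i)^{1/2}$ are jointly normal with mean zero and variance one. The inequality of Šidák (1967) states that $\mathsf P(\max_i|Z_i^*|\le z)\ge\prod_i\mathsf P(|Z_i^*|\le z)$. The size is thus at most
$$1-\{\mathsf P(\chi_1^2\le x_p-o(1))\}^p+o(1)=\alpha+o(1).$$

Under $\delta=te_i$, the variable $Z_i^*$ has variance one and mean
$$\frac{\sqrt n\,t\,\hat\theta_{ii}}{(\hat\theta_i^TV\hat\theta_i)^{1/2}}=t\sqrt{n\theta_{ii}}\,\{1+O(|\hat\theta_i-\theta_i|_2)\}.$$
So the power under (1) tends to one whenever $|\hat\theta_i-\theta_i|_2=o_{\mathsf P}(1)$.

In case (i), this follows from the spectral norm bound in Theorem 1. In case (ii), it holds for a uniformly drawn $i$ by the Frobenius bound and Markov's inequality. In case (iii), $\Theta=\Omega_1/(1+n_1/n_2)$ and the statistic is unchanged by rescaling $\widehat\Theta$, so Lemma 1 suffices. □

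### 5.5 Proof of Theorem 4

*Step 1: the family.* Take $\gamma=1/2$, $L=4$, $b=\lfloor(n^{\nu'}/3)^{1/4}\rfloor$ and $N=n_1+n_2$. Fix $\rho<1$ so close to one that
$$\frac{\phi^2/(1-\rho^2)+\varsigma}{\phi^2+\varsigma}>g,\qquad\frac{(1-\varepsilon/2)\phi^2}{\phi^2+\varsigma(1-\rho^2)}>1-\varepsilon. \tag{9}$$
Let $c_0$ be given by Lemma 3 for $\rho_0=\rho$, $\nu_1=2\nu'$, $\nu_2=4$ and an admissible $\eta$. Put
$$d=\big\lceil\sqrt{N/(c_0\log m)}\big\rceil\asymp\sqrt{n/\log n}.$$
Since $m\asymp n^{\nu'}$, the conditions of Lemma 3 hold and $b=o(d)$.

Form $K$ disjoint blocks of coordinates, each carrying a pair from Lemma 2(i). Draw their matrices $B$ independently from (6). Give all remaining coordinates identity covariance in both $\Sigma_1$ and $\Sigma_2$. Let $\mathcal F$ be the support of this prior and $\mathcal R$ the set of roots. By (3)–(5), $\mathcal F\subset\mathcal G(s,\kappa)$ for sufficiently large constants $\kappa$ and $C_*$.

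Define $z>0$ and $t$ by
$$z^2=\frac{2(1-\varepsilon/2)\log K}{1-\rho^2},\qquad\sqrt n\,t=\sqrt2\,\phi z .$$
Jensen's inequality gives the first of the bounds
$$(1-|B^T\psi|_2^2)^{-1}\le\psi^T(I-BB^T)^{-1}\psi\le(1-\|B\|_2^2)^{-1}.$$
By (5), both ends tend to $(1-\rho^2)^{-1}$ uniformly. Lemma 2(i) and (9) now prove part (i).

*Step 2: reduction to a shift in one observation.* Draw $\mu_2\sim\mathcal N(0,D^2I)$ independently. Let $\delta=0$ under the null. Under the alternative, let $\delta=te_i$ with $i$ uniform on $\mathcal R$. It suffices to show that the two mixture laws of the data are $o(1)$ apart in total variation.

The data are equivalent to $Z$, $\bar Y$ and the residuals. Conditionally on everything except $\mu_2$, the law of $\bar Y$ is $\mathcal N(\bar e,D^2I)$, where $\bar e$ is the average noise in the second sample. This law is within $|\bar e|_2/D$ of $\mathcal N(0,D^2I)$ in total variation. Letting $D$ grow fast enough, we may discard $\bar Y$.

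Within one block, let $G^{(1)},\dots,G^{(N)}$ be the copies of $G$ simulated from $x$. By Lemma 2(i), under the null we can generate $Z$ from the $(R,W)$ coordinates of $\sqrt2G^{(1)}$ and the other coordinates of $\sqrt2G^{(2)}$. The remaining $N-2$ copies generate the residuals.

Adding $z\psi$ to $U^{(1)}$ before simulating its tree adds $\sqrt2\phi z=\sqrt n\,t$ to $Z_R$, and changes nothing else in the generated data. We may therefore assume that $x$ is observed in every block. Under the alternative, $U^{(1)}$ is shifted by $z\psi$ in one uniformly chosen block.

*Step 3: the likelihood ratio in one block.* Let $\ell$ be the likelihood ratio of the shifted mixture to $\bar P$. Draw $(B,x)$ from the unshifted model, and let $x^+$ be $x$ with the shift added. If $\bar p$ is the density of $\bar P$, then $\ell(x^+)=\bar p(x)/\bar p(x^+)$. The form of the Gaussian density gives
$$\log\ell(x^+)=\frac{z^2}2+z\psi^TU^{(1)}-\log\mathsf E(e^{zQ}\mid x),\qquad Q=\psi^TBW^{(1)}. \tag{10}$$
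By (7), both $\psi^TU^{(1)}$ and $Q$ are $O_{\mathsf P}(1)$. Moreover, with probability tending to one,
$$x\in\mathcal E,\qquad|W^{(1)}|_\infty\le\log m,\qquad|W^{(1)}|_2^2=(1+o(1))m .$$
Fix such an $x$. Let $\bar d_j$ be $d_j$ clipped to $[(1-\tau)d,(1+\tau)d]$, and put
$$Q'=\sum_j\frac{\rho W^{(1)}_j}{\sqrt m}\cdot\frac{\sigma_j\bar d_j}d .$$
By (5), $Q'=Q$ when $A\in\mathcal A$.

Under $\widetilde\Pi_x$ the summands of $Q'$ are independent and bounded by $2\log m/\sqrt m=o(1/z)$. Since $\mathsf{Var}(\sigma_j\bar d_j/d)=1+O(\tau+\beta)$, their total variance is $\rho^2+o(1)$. Write $\widetilde{\mathsf E}$ for expectation under $\widetilde\Pi_x$, and let $\bar Q=\widetilde{\mathsf E}Q'$. A second order expansion of each log moment generating function yields
$$\log\widetilde{\mathsf E}e^{yQ'}=y\bar Q+(\rho^2+o(1))y^2/2,\qquad y\in\{z,2z\}.$$
By the Cauchy–Schwarz inequality and Lemma 3,
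$$\frac{\widetilde{\mathsf E}\big[e^{zQ'}I\{A\notin\mathcal A\}\big]}{\widetilde{\mathsf E}e^{zQ'}}\le\exp\big(z^2-\sqrt d/2\big)\to0,$$
because $z^2=O(n^{1/5})=o(\sqrt d)$. The posterior is $\widetilde\Pi_x$ conditioned on $\mathcal A$, so
$$\log\mathsf E(e^{zQ}\mid x)\ge z\bar Q+(\rho^2+o(1))z^2/2 .$$

For these $x$ we also have $\mathsf E\{(Q-\bar Q)^2\mid x\}\le C$. Since $Q=O_{\mathsf P}(1)$, it follows that $\bar Q=O_{\mathsf P}(1)$. Substituting in (10) and using $z\to\infty$,
$$\log\ell(x^+)\le\{1-\rho^2+o_{\mathsf P}(1)\}z^2/2=\{1-\varepsilon/2+o_{\mathsf P}(1)\}\log K. \tag{11}$$

*Step 4: combining the blocks.* We finish with a truncation argument of the kind used by Ingster (1997). The full likelihood ratio is $K^{-1}\sum_{k=1}^K\ell_k$, where the $\ell_k$ are independent copies of $\ell$ under the null. Let $\ell^*=\ell\,I\{\ell\le K^{1-\varepsilon/4}\}$. By (11),
$$\mathsf E_0\ell^*=\mathsf P\big(\ell(x^+)\le K^{1-\varepsilon/4}\big)\to1,\qquad\mathsf{Var}_0(\ell^*)\le K^{1-\varepsilon/4}.$$
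Consequently
$$\mathsf E_0\Big|K^{-1}\sum_k\ell_k-1\Big|\le2(1-\mathsf E_0\ell^*)+K^{-\varepsilon/8}\to0 .$$
The two mixtures are therefore asymptotically indistinguishable, which proves part (ii). □
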